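# On the Uncomputable Width of Higher-Order Bundle Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

On a connected complex, diffusion with a discrete vector bundle solves any node classification task, at a stalk width depending only on the number of classes. Hume and Liò showed that in orders $k\ge1$ bundles fail on contractible complexes. Working, as they do, in the infinite-time limit of linear diffusion, we determine exactly which rank-$k$ tasks bundles solve on a finite connected regular cell complex. Suppose the $k$-cells are connected through $(k+1)$-cells and enough feature channels are available. Then the optimal width for every two-class task is the least rank of a local system with nonzero $k$th cohomology.

Even when finite, this width admits no computable bound. For every $m\ge5$ and every computable $\varphi$, there are triangulated homology $m$-spheres $X$ on which bundles solve every task of rank $0<k<m$, while every bundle of width at most $\varphi(|X|)$ diffuses every $k$-cochain to zero. Here $|X|$ is the number of cells. On the same complexes, width one suffices for two classes if the stalks may vanish on the boundary of a single cell.

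## 1 Introduction

Discrete vector bundles are the workhorses of sheaf diffusion. Their restriction maps are invertible, so features can be transported without loss, and on graphs they need very little room. Bodnar et al. [5] proved that width one separates two node classes and width $\ell$ separates $\ell$. Hume and Liò [14, Theorems 6.2–6.3] extended this to connected posets. They then showed that bundles fail in every positive order, because a contractible complex gives them no cohomology to diffuse toward [14, Theorem 6.6]. Where else do bundles fail? And where they succeed, how wide must they be?

We answer both questions for cell complexes.

* **Prescribing harmonic cochains.** Each bundle has a set of *active* $k$-cells, outside of which all harmonic cochains vanish. Every cochain with exactly this support is harmonic for some isomorphic bundle (Theorem 3.1).
* **An exact criterion and an exact width.** A task is solvable by a bundle if and only if its labels are constant on the cells that are active for no bundle (Theorem 4.1). When the $k$-cells are connected through $(k+1)$-cells, the optimal two-class width with unrestricted channels is a homotopy invariant $r_k(X)$ (Theorem 4.2).
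* **An uncomputable lower bound.** Let $m\ge4$, $0<k<m$ and $(m,k)\ne(4,2)$. On closed $m$-manifolds, solvability by bundles is undecidable, and the width needed for solvable tasks has no computable bound (Theorem 5.1). In dimensions two and three the problem is decidable and such a bound exists (Theorem 5.2).
* **The role of invertibility.** On the manifolds of Theorem 5.1, one local defect brings the two-class width down to one (Theorem 4.3).

Work on sheaf diffusion since [14] has studied harmonic spaces on graphs through index theory [9] and quiver representations [10], and has bounded first sheaf cohomology from above under curvature hypotheses [11]. We know of no earlier criterion or width lower bound of the present kind.

Our proofs borrow three ideas. The logarithmic variational principle in Theorem 3.1 is the one Abrams and Kenyon [1] use to prescribe edge energies of harmonic functions on graphs; the smooth ancestor of the question is due to Calabi [8]. The undecidability comes from Bridson and Wilton [7], who also deduce that virtual first Betti numbers of groups are uncomputable. The realization of superperfect groups by homology spheres goes back to Kervaire [15]. Our version of it produces twisted cohomology in all intermediate degrees at once.

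Section 2 sets up the problem and Section 3 constructs harmonic cochains. Section 4 applies them to classification, and Section 5 proves the lower bound.

**Notation and Convention.** A *complex* $X$ is a finite connected regular cell complex, with $|X|$ cells and set of $k$-cells $X_k$. Unless described otherwise, a *manifold* is a closed connected combinatorial manifold, with its triangulation. Throughout, $k\ge1$. We write $\delta$ for the coboundary and reserve $d$ for width.

## 2 Bundle Diffusion: Definitions and Examples

A sheaf $F$ on $X$ is a functor from the face poset to finite-dimensional real vector spaces, with an inner product on each stalk. Its $k$-cochains form the space $C^k=\bigoplus_{\tau\in X_k}F(\tau)$, and
$$(\delta x)_\pi=\sum_{\tau}[\pi:\tau]\,F(\tau\le\pi)\,x_\tau ,$$
where $\tau$ runs over the facets of $\pi$. Write $Z(F)$ and $B(F)$ for the $k$-cocycles and $k$-coboundaries. The diffusion $\dot x=-\Delta_F^kx$, with $\Delta^k_F=\delta^*\delta+\delta\delta^*$, converges to the orthogonal projection of $x(0)$ onto the harmonic space [12, 14]
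$$\mathcal H(F)=Z(F)\cap B(F)^\perp\cong H^k(X;F).$$

**Definition 2.1.** A **bundle of width $d$** is a sheaf with all stalks $\mathbb R^d$ and all restriction maps invertible. It is **orthogonal** if these maps lie in $\mathrm O(d)$.

Other inner products on the stalks are covered by choosing orthonormal bases. Up to isomorphism, bundles correspond to representations $\pi_1X\to\mathrm{GL}_d(\mathbb R)$, and $H^*(X;F)$ is cohomology with the corresponding local coefficients. Orthogonal bundles correspond to orthogonal representations.

**Definition 2.2.** A **gauge** is a family $g=(g_\tau)_{\tau\in X_k}$ in $\mathrm{GL}_d(\mathbb R)$, extended by the identity to the other cells. It turns a bundle $F$ into the isomorphic bundle
$$(gF)(\sigma\le\tau)=g_\tau F(\sigma\le\tau)g_\sigma^{-1}.$$
If $F$ is orthogonal and the $g_\tau$ are positive scalars, we call $gF$ **weighted orthogonal**.

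Since $Z(gF)=gZ(F)$ and $B(gF)=gB(F)$,
$$gx\in\mathcal H(gF)\iff x\in Z(F)\ \text{ and }\ g^\top g\,x\perp B(F).\tag{2.1}$$

**Definition 2.3.** A **rank-$k$ task** is a surjection $y:X_k\to\{1,\dots,\ell\}$ with $\ell\ge2$. Points $(s_\tau)_{\tau\in X_k}$ **separate** $y$ if each class is strictly separated from the union of the others by an affine hyperplane. A sheaf $F$ whose stalks on $k$-cells are $\mathbb R^d$ **solves $y$ with $f$ channels** if, for almost every initial condition in $(C^k)^f$, the limiting features $x_\tau(\infty)\in\mathbb R^{d\times f}$ separate $y$.

As in [5, 14], the sheaf may depend on the task, and the hyperplanes on the initial condition. Running $F$ with $f$ channels is the same as running $F^{\oplus f}$ with one. So whether *some* bundle solves a task does not depend on $f$.

**Lemma 2.1.** *If some $s\in\mathcal H(F)$ separates $y$, then $F$ solves $y$ with $b=\dim\mathcal H(F)$ channels.*

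*Proof.* For almost every initial condition, the $b$ limiting cochains $h^1,\dots,h^b$ form a basis of $\mathcal H(F)$. Write $s=\sum_i c_ih^i$. The linear map $\mathbb R^{d\times b}\to\mathbb R^d$, $M\mapsto Mc$, sends $x_\tau(\infty)$ to $s_\tau$. Pull back the separating hyperplanes along it. ∎

**Example 2.1.** Let $X$ triangulate $\mathbb{RP}^3\#\mathbb{RP}^3$. Then $H^1(X;\mathbb R)=0$, so Hodge diffusion erases every edge signal. Now let both generators of $\pi_1X=\mathbb Z/2*\mathbb Z/2$ act on $\mathbb R$ by $-1$. By Mayer–Vietoris, the resulting line bundle has $H^1\cong\mathbb R$, so one signal survives.

Survival alone does not solve a task. A nonzero global section of a bundle vanishes nowhere, but a harmonic $k$-cochain may vanish on many cells, and such cells cannot be told apart. The next section removes this obstacle.

## 3 Which Cochains Can Be Harmonic?

Join two $k$-cells if they are facets of a common $(k+1)$-cell, and call the components of the resulting graph **up-components**. We say $X$ is **up-connected** if there is only one.

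An $m$-manifold is up-connected for every $k<m$. Indeed, the $k$-faces of one $m$-simplex lie in one up-component, adjacent $m$-simplices share a $k$-face, and the dual graph is connected.

Each cocycle equation involves a single up-component. Hence $Z(F)=\bigoplus_U Z_U$, where $Z_U$ consists of the cocycles supported on the up-component $U$.

**Definition 3.1.** An up-component $U$ is **active** for a bundle $F$ if $Z_U\not\subset B(F)$. We write $\mathcal A(F)\subset X_k$ for the union of the active components.

This set depends only on the isomorphism class of $F$, and $\mathcal A(F\oplus F')=\mathcal A(F)\cup\mathcal A(F')$.

**Lemma 3.1.** *An up-component $U$ is active if and only if some harmonic cochain is nonzero somewhere on $U$.*

*Proof.* Let $h$ be harmonic, and let $h_U\in Z_U$ be its part on $U$. If $Z_U\subset B(F)$, then $\|h_U\|^2=\langle h,h_U\rangle=0$. Conversely, if all harmonic cochains vanish on $U$, then $Z_U\subset Z(F)\cap\mathcal H(F)^\perp=B(F)$. ∎

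On the active cells, arbitrary nonzero values can be prescribed.

**Theorem 3.1.** *Let $F$ be a bundle of width $d$, and let $s\in(\mathbb R^d)^{X_k}$ satisfy $s_\tau\ne0$ exactly when $\tau\in\mathcal A(F)$. Then $s\in\mathcal H(gF)$ for some gauge $g$.*

We first obtain the correct support, for which scalar weights suffice.

**Lemma 3.2.** *For every bundle $F$ there are weights $w\in(0,\infty)^{X_k}$ such that $\sqrt w\,F$ has a harmonic cochain with support exactly $\mathcal A(F)$.*

*Proof. Step 1. (Reduction to one cell.)* Put $B=B(F)$. By Lemma 3.1, a generic $a\in\mathcal H(F)$ is nonzero somewhere on every active component. Fix such an $a$, and let $h(w)$ minimize $\sum_\tau w_\tau\|x_\tau\|^2$ over $x\in a+B$. By (2.1), $\sqrt w\,h(w)$ is harmonic for $\sqrt w\,F$. In particular, it vanishes off $\mathcal A(F)$.

The entries of $h(w)$ are rational functions of $w$. Call $\tau$ *live* if $h(w)_\tau$ is not identically zero in $w$. For generic $w$, the cochain $h(w)$ is nonzero on all live cells simultaneously. Since $h(\mathbf 1)=a$, every active component contains a live cell. It remains to show that if one facet of a $(k+1)$-cell $\pi$ is live, then all its facets are.

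*Step 2. (The local problem.)* Let $T$ be the set of facets of $\pi$. Put $R_\sigma=[\pi:\sigma]F(\sigma\le\pi)$, an invertible matrix, and
$$Y=\Big\{v\in(\mathbb R^d)^T:\sum_{\sigma\in T}R_\sigma v_\sigma=0\Big\},\qquad\text{so that}\qquad Y^\perp=\big\{(R_\sigma^\top\lambda)_{\sigma\in T}:\lambda\in\mathbb R^d\big\}.$$
The space $Y$ consists of the $k$-cocycles on the closed cell $\bar\pi$. This cell is a ball and $k\ge1$, so $H^k(\bar\pi;F)=0$. Every element of $Y$ therefore has a primitive on $\bar\pi$, which we may extend by zero to $X$. It follows that restriction to $T$ maps $B$, and hence $a+B$, onto $Y$.

Choose $w^0$ with $h(w^0)|_T\ne0$, and freeze the weights outside $T$ at $w^0$. The function
$$Q(v)=\min\Big\{\sum_{\sigma\notin T}w^0_\sigma\|x_\sigma\|^2:\ x\in a+B,\ x|_T=v\Big\}$$
is a nonnegative quadratic polynomial on $Y$, being the squared distance from an affine function of $v$ to a fixed subspace. Write
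$$Q(v)=\langle Mv,v\rangle-2\langle c,v\rangle+Q(0),$$
with $M$ positive semidefinite on $Y$ and $c\in Y$. For weights $u\in(0,\infty)^T$, let $D_u$ be the positive definite operator on $Y$ representing the form $\sum_\sigma u_\sigma\|v_\sigma\|^2$. With these weights on $T$, the restriction of $h$ to $T$ is
$$v(u)=(M+D_u)^{-1}c .$$
The choice of $w^0$ gives $c\ne0$.

*Step 3. (Heavy weights.)* Suppose $\tau\in T$ is not live, so that $v(u)_\tau=0$ for all $u$. Fix $u$ and let $t\to\infty$:
$$t\,v(tu)=(M/t+D_u)^{-1}c\longrightarrow D_u^{-1}c=:\bar v .$$
Thus $\bar v_\tau=0$. The equation $D_u\bar v=c$ says that $c-(u_\sigma\bar v_\sigma)_\sigma\in Y^\perp$. That is, for some $\lambda\in\mathbb R^d$,
$$u_\sigma\bar v_\sigma=c_\sigma-R_\sigma^\top\lambda\qquad(\sigma\in T).$$
Taking $\sigma=\tau$ gives $\lambda=(R_\tau^\top)^{-1}c_\tau$, which does not depend on $u$. Since $\bar v\in Y$,
$$\sum_{\sigma\in T}u_\sigma^{-1}R_\sigma\big(c_\sigma-R_\sigma^\top\lambda\big)=0\qquad\text{for all }u\in(0,\infty)^T .$$
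The coefficient of each $u_\sigma^{-1}$ must vanish, so $c_\sigma=R_\sigma^\top\lambda$ for every $\sigma$. Then $c\in Y\cap Y^\perp=0$, a contradiction. ∎

We now adjust the values, using the variational principle of [1].

*Proof of Theorem 3.1.* We may assume $\mathcal A=\mathcal A(F)$ is nonempty. By Lemma 3.2, we may also assume that some $h\in\mathcal H(F)$ has support $\mathcal A$. Let $\Lambda=\mathcal A\times\{1,\dots,d\}$ index the scalar coordinates over $\mathcal A$. After an orthogonal gauge, $h_i>0$ for all $i\in\Lambda$. We may likewise suppose that $s_i>0$ for all $i\in\Lambda$, because a final orthogonal gauge recovers the original $s$.

Let $B_{\mathcal A}$ be the space of coboundaries supported on $\mathcal A$, and put
$$\Omega=\{x\in h+B_{\mathcal A}:\ x_i>0\text{ for all }i\in\Lambda\}.$$
This set contains $h$. It is bounded, since $\sum_ih_ix_i=\|h\|^2$ on it. The function $\sum_{i\in\Lambda}s_i^2\log x_i$ tends to $-\infty$ at the relative boundary of $\Omega$, so it attains a maximum at some $x\in\Omega$. Its gradient there, the cochain $z$ with $z_i=s_i^2/x_i$ on $\Lambda$ and zero elsewhere, is orthogonal to $B_{\mathcal A}$.

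In fact $z\perp B(F)$. The part of a coboundary lying off $\mathcal A$ is a sum of cocycles on inactive components, hence is itself a coboundary. The remaining part therefore lies in $B_{\mathcal A}$.

Let $g$ be diagonal, with entries $s_i/x_i$ on $\Lambda$ and $1$ elsewhere. Then $gx=s$ and $g^\top gx=z$. Since $x$ is a cocycle, (2.1) gives $s\in\mathcal H(gF)$. ∎

## 4 How Powerful is Bundle Diffusion?

Table 1 shows the hierarchy established in this section and the next.

| Complex and order | Weighted orthogonal bundles | All bundles | Sheaves with one defect |
|---|---|---|---|
| Any complex, order zero [5, 14] | $1$ | $1$ | – |
| $\mathbb{RP}^3\#\mathbb{RP}^3$, $k=1$ | $1$ | $1$ | $1$ |
| Manifolds of Theorem 5.1(2) | finite, no computable bound | finite, no computable bound | $1$ |
| Manifold of Example 4.1, $k=1$ | impossible | $\le3$ | $1$ |
| $S^m$, $0<k<m$ | impossible | impossible | $1$ |

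*Table 1: The least width solving a two-class task, with any number of channels.*

### 4.1 The Solvable Tasks

Call a $k$-cell **invisible** if it lies in $\mathcal A(F)$ for no bundle $F$.

**Theorem 4.1.** *A rank-$k$ task on a complex is solved by some bundle if and only if all invisible cells have the same label.*

*Proof.* By Lemma 3.1, every invisible cell has limiting feature $0$ under every bundle. The condition is therefore necessary.

Conversely, suppose all invisible cells have label $1$. A finite direct sum gives a bundle $F$ of width $d\ge2$ for which all the other cells are active. In $\mathbb R^2\subset\mathbb R^d$, let $v_1=(-1,0)$, and let $v_2,\dots,v_\ell$ be distinct unit vectors with positive first coordinate. Put $s_\tau=v_{y(\tau)}$ on $\mathcal A(F)$ and $s_\tau=0$ elsewhere.

The first coordinate separates class $1$ from the rest. For $j\ge2$, the functional $\langle v_j,-\rangle$ equals $1$ on class $j$ and is smaller on all other cells. So $s$ separates $y$, and Theorem 3.1 and Lemma 2.1 finish the proof. ∎

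### 4.2 The Optimal Width

**Definition 4.1.** Let $r_k(X)$ be the least width of a bundle $E$ with $H^k(X;E)\ne0$, or $\infty$ if there is none.

This is a homotopy invariant. The counterexample of [14] uses the fact that it is infinite for contractible $X$.

**Theorem 4.2.** *Let $X$ be up-connected, and put $r=r_k(X)$.*

1. *Every bundle of width less than $r$ diffuses every $k$-cochain to zero. It solves no rank-$k$ task, with any number of channels.*
2. *Suppose $E$ has width $r$ and $b=\dim H^k(X;E)>0$. Every two-class rank-$k$ task is solved by a bundle of width $r$ with $b$ channels. Every rank-$k$ task, with any number of classes, is solved by a bundle of width $\max(r,2)$ with at most $2b$ channels.*
3. *If $H^k(X;E)\ne0$ for some orthogonal bundle $E$, then every rank-$k$ task is solved by a weighted orthogonal bundle with one channel.*

*Proof.* Part 1 follows from $\mathcal H(F)\cong H^k(X;F)$. For the other parts, note that up-connectedness gives $\mathcal A(E)=X_k$ whenever $H^k(X;E)\neq0$.

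For two classes in part 2, let $s_\tau=\pm e_1$ according to the label, and apply Theorem 3.1 and Lemma 2.1. For more classes, use the cochain in the proof of Theorem 4.1, first replacing $E$ by $E\oplus E$ if $r=1$.

For part 3, apply Lemma 3.2 to $E^{\oplus\ell}$ to obtain a nowhere-zero harmonic cochain. An orthogonal gauge turns its value at each $\tau$ into a positive multiple of $e_{y(\tau)}$. The $j$th coordinate then separates class $j$. Apply Lemma 2.1, and absorb the channels into a direct sum. ∎

In Example 2.1 we have $r=b=1$. Thus a line bundle with one channel solves every two-class edge task on every triangulation of $\mathbb{RP}^3\#\mathbb{RP}^3$.

**Example 4.1 (Orthogonality is a real restriction).** Let $X$ be a $4$-manifold with fundamental group $\Gamma=\mathbb Z^3\rtimes\mathrm{SL}_3(\mathbb Z)$. Recall that $H^1(X;\rho)=H^1(\Gamma;\rho)$. The group $\Gamma$ has property (T), so this space vanishes for every orthogonal representation $\rho$ [4, Example 1.7.4 and Theorem 2.12.4]. Hence weighted orthogonal bundles solve no edge task on $X$.

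On the other hand, let $\Gamma$ act on $\mathbb R^3$ through $\mathrm{SL}_3(\mathbb Z)$. The cocycle $(v,A)\mapsto v$ is not a coboundary, since coboundaries vanish on $\mathbb Z^3$. So $r_1(X)\le3$, and bundles of width at most three solve every edge task, given enough channels.

### 4.3 One Defect Suffices

We next see how little invertibility has to be given up where bundles fail.

**Theorem 4.3.** *Let $X$ be up-connected with $H^k(X;\mathbb R)=0$, and fix any $k$-cell $\sigma$. Every two-class rank-$k$ task is solved, with one channel, by a sheaf that has stalk $0$ on the proper faces of $\sigma$, stalk $\mathbb R$ on all other cells, and invertible restriction maps between its nonzero stalks.*

*Proof.* Form $X'$ by attaching a second $k$-cell $\sigma'$ along $\partial\sigma$, oriented so that $\sigma-\sigma'$ is a cycle. The up-components of $X'$ are $X_k$ and $\{\sigma'\}$. Both are active for the constant sheaf $\underline{\mathbb R}$. Indeed, the cocycle $\mathbf 1_{\sigma'}$ is not a coboundary, because it is nonzero on $\sigma-\sigma'$. For a facet $\eta$ of $\sigma$, the cocycle $\delta\mathbf 1_\eta-[\sigma':\eta]\mathbf 1_{\sigma'}$ is then not a coboundary either, and it is supported on $X_k$.

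Let $s=\pm1$ on $X_k$ according to the label, and let $s_{\sigma'}=1$. By Theorem 3.1, $s$ is harmonic for some $g\underline{\mathbb R}$ on $X'$. Restrict this bundle to $X$ and replace its stalks on $\partial\sigma$ by $0$. The result is a sheaf $F$, because $\partial\sigma$ is a subcomplex.

The cochain $s|_{X_k}$ is still a cocycle. It is also still killed by $\delta^*$, since no $(k-1)$-cell with nonzero stalk is a face of $\sigma'$. Finally, $H^k(X;F)\cong H^k(X,\partial\sigma;\mathbb R)$, and the exact sequence of the pair makes this a quotient of $\widetilde H^{k-1}(\partial\sigma;\mathbb R)\cong\mathbb R$. So $s|_{X_k}$ spans $\mathcal H(F)$, and Lemma 2.1 applies. ∎

**Remark 4.1.** Hume and Liò derive the expressivity of general sheaves from a lemma prescribing an arbitrary subspace as $\operatorname{im}\delta^{k-1}$ [14, Lemma 6.1]. That lemma needs a locality hypothesis, because this image is spanned by cochains each supported on the cofaces of one $(k-1)$-cell. For instance, on a path with consecutive edges $e_1,e_2,e_3$, the line spanned by $\mathbf 1_{e_1}+\mathbf 1_{e_3}$ is not such an image. Our arguments do not use the lemma.

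## 5 How Wide Must a Bundle Be?

Call a pair $(m,k)$ **admissible** if $m\ge4$, $0<k<m$ and $(m,k)\neq(4,2)$. The following is our main result.

**Theorem 5.1.** *Let $(m,k)$ be admissible.*

1. *No algorithm decides whether a given two-class rank-$k$ task on a given $m$-manifold is solved by some bundle.*
2. *For every computable $\varphi:\mathbb N\to\mathbb N$, there are infinitely many $m$-manifolds $X$ with $H^k(X;\mathbb R)=0$ such that:*
   * *every rank-$k$ task on $X$ is solved by a weighted orthogonal bundle with one channel;*
   * *every bundle of width at most $\varphi(|X|)$ diffuses every $k$-cochain to zero.*

*For $m\ge5$, both statements hold with the manifolds restricted to integral homology spheres.*

The lower bound applies to all narrow bundles and all inputs at once. It therefore also holds when the bundle is chosen after seeing the input, as a learned bundle would be.

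### 5.1 From Finite Quotients to Cohomology in Every Degree

We need manifolds that have no ordinary cohomology in degree $k$, but acquire twisted cohomology as soon as the fundamental group has a finite quotient. They must be built without knowing whether such a quotient exists. Recall that a group $G$ is *superperfect* if $H_1(G;\mathbb Z)=H_2(G;\mathbb Z)=0$.

**Lemma 5.1.** *For each $m\ge4$, there is an algorithm that turns a finite presentation of a superperfect group $G$ into an orientable $m$-manifold $X$ with the following properties.*

1. *$\pi_1X\cong G*G$.*
2. *$H^k(X;\mathbb R)=0$ whenever $(m,k)$ is admissible. If $m\ge5$, then $X$ is an integral homology sphere.*
3. *If $G$ has a nontrivial finite quotient, then some orthogonal bundle $E$ has $H^k(X;E)\ne0$ for every $k$ with $(m,k)$ admissible.*

*Proof.* Put $p=2$ if $m=4$, and $p=\max(3,\lfloor m/2\rfloor)$ otherwise. We build a complex $K$ of dimension at most $p$, thicken it, and take the boundary.

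*Step 1. (Degree one.)* Let $P_0$ be a triangulated presentation complex of $G$. If $m=4$, put $P=P_0$.

Suppose $m\ge5$. Hopf's exact sequence
$$\pi_2P_0\to H_2(P_0;\mathbb Z)\to H_2(G;\mathbb Z)=0$$
shows that the free abelian group $H_2(P_0;\mathbb Z)$ has a basis of spherical classes. Find one by enumerating simplicial maps from triangulated $2$-spheres, and attach $3$-cells along it. This gives a complex $P$ with $\pi_1P=G$ that is acyclic, meaning that it has the integral homology of a point.

In both cases let $\Gamma=G*G=\pi_1(P\vee P)$. If $G$ has a nontrivial finite quotient, let $V$ be the orthogonal complement of the constants in the real regular representation of that quotient. Let $\rho:\Gamma\to\mathrm O(V)$ be given by this action on each free factor. Then $V\ne0$ and $H^0(P;V)=0$. Mayer–Vietoris therefore gives an injection
$$V\hookrightarrow H^1(P\vee P;V).\tag{5.1}$$
The representation $V$ is used only to verify property 3, and the construction does not depend on it. If $m=4$, put $K=P\vee P$ and go to Step 3.

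*Step 2. (Higher degrees.)* Let $\gamma_1,\dots,\gamma_\nu$ generate $\Gamma$. The augmentation ideal $I\subset\mathbb Z\Gamma$ is generated as a left ideal by the elements $\gamma_j-1$. Since $I/I^2\cong H_1(\Gamma;\mathbb Z)=0$, we have $I=I^2=\sum_jI(\gamma_j-1)$. So there are $a_{ij}\in I$ with
$$\gamma_i-1=\sum_ja_{ij}(\gamma_j-1).$$
They can be found by search, because the valid identities of $\mathbb Z\Gamma$ are recursively enumerable. The square matrix $J=\mathrm{Id}-(a_{ij})$ has augmentation $\mathrm{Id}$, and satisfies
$$\sum_jJ_{ij}(\gamma_j-1)=0\qquad\text{for all }i.\tag{5.2}$$

For each $q=3,\dots,p$, wedge $\nu$ spheres $S_1^{q-1},\dots,S_\nu^{q-1}$ onto $P\vee P$. Attach $\nu$ cells of dimension $q$, the $i$th along the homotopy class $\sum_jJ_{ij}[S_j^{q-1}]$. Call the result $K$; its fundamental group is still $\Gamma$. The cellular chain complex of its universal cover is the direct sum of that of $P\vee P$ and, for each $q$, a two-term complex in degrees $q$ and $q-1$ with matrix $J$.

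With integer coefficients, $J$ becomes the identity, so $K$ is acyclic. With coefficients in $V$, the corresponding summand of the cochain complex is $\rho(J):V^\nu\to V^\nu$. By (5.2), this map kills $(\rho(\gamma_j)v-v)_j$, which is nonzero for every $v\ne0$. Being a square matrix, $\rho(J)$ has a nonzero cokernel as well as a nonzero kernel. Together with (5.1), this gives
$$H^k(K;V)\ne0\qquad(1\le k\le p).\tag{5.3}$$

The attaching maps are explicit. Using simplicial approximations and mapping cylinders, as in [13, Theorem 2C.5], we compute a homotopy equivalent simplicial complex of the same dimension, which we again call $K$.

*Step 3. (Thickening.)* There is a compact orientable PL $(m+1)$-manifold $W$ with boundary that is a regular neighbourhood of $K$. If $m\ne5$, then $m+1\ge2p+1$, so we may embed $K$ in $\mathbb R^{m+1}$ and take a regular neighbourhood there [18]. If $m=5$, a generic simplexwise linear map $K\to\mathbb R^6$ is an embedding except at finitely many points, where the interiors of two disjoint $3$-simplices cross transversely. Thickening the two sheets separately at each such point gives $W$. It immerses in $\mathbb R^6$, so it is orientable.

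Such a $W$ can be found by enumeration, since its defining properties have finite certificates. These are an orientation, a sequence of elementary collapses onto an interior subcomplex, and sequences of stellar moves [16]. The stellar moves identify that subcomplex with $K$, and each vertex link with a simplex or the boundary of a simplex.

*Step 4. (The boundary.)* Let $X=\partial W$. The complement $W\setminus K$ deformation retracts onto $X$, and $K$ has codimension at least $m+1-p\ge3$. By general position, $X$ is connected and $\pi_1X\cong\pi_1W=\Gamma$.

If $m\ge5$, then $W$ is acyclic, so Lefschetz duality makes $X$ a homology sphere. If $m=4$, then $H^1(X;\mathbb R)=H^3(X;\mathbb R)=0$, because $\Gamma$ is perfect and $X$ is orientable. This proves properties 1 and 2.

For property 3, let $(m,k)$ be admissible with $k\le m/2$. Then $k\le p<m+1-k$, so
$$H^k(W,X;V)\cong H_{m+1-k}(W;V)\cong H_{m+1-k}(K;V)=0 .$$
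Hence $H^k(K;V)\cong H^k(W;V)$ injects into $H^k(X;V)$, which is nonzero by (5.1) or (5.3). As $V$ is orthogonal, it is self-dual, and Poincaré duality gives $H^{m-k}(X;V)\neq0$ as well. Take $E$ to be the orthogonal bundle defined by $\rho$. ∎

### 5.2 Proof of the Lower Bound

We use four published results.

* **(Bridson–Wilton [7, Theorem A].)** There is a computable sequence of finite presentations of groups $G_n$ for which the set $\mathcal S=\{n: G_n\text{ has a nontrivial finite quotient}\}$ is undecidable.
* **(Miller; see Bridson [6, Proposition 1.3 and Corollary 3.6].)** From a finite presentation of a perfect group $G$, one can compute a finite presentation of its universal central extension. This extension is superperfect, and it has a nontrivial finite quotient exactly when $G$ does.
* **(Malcev [17].)** Finitely generated linear groups are residually finite.
* **(Tarski [19].)** The first-order theory of the real field is decidable.

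*Proof of Theorem 5.1.* Perfectness is decidable, and a finitely presented group that is not perfect has a nontrivial finite quotient. Replace each non-perfect $G_n$ by the alternating group $A_5$, and then pass to universal central extensions. The groups $G_n$ are now superperfect, and $\mathcal S$ is unchanged. Lemma 5.1 turns them into a computable sequence of $m$-manifolds $X_n$ with $H^k(X_n;\mathbb R)=0$. For $m\ge5$ these are homology spheres.

If $n\in\mathcal S$, then Lemma 5.1(3) and Theorem 4.2(3) show that weighted orthogonal bundles solve every rank-$k$ task on $X_n$.

If $n\notin\mathcal S$, then by Malcev's theorem every finite-dimensional representation of $G_n$, and hence of $G_n*G_n$, is trivial. So every bundle on $X_n$ is isomorphic to a constant one. Its $k$th cohomology vanishes, and it solves no task.

Now consider the task of separating the first $k$-simplex of $X_n$ from the others. It is solvable by a bundle exactly when $n\in\mathcal S$. This proves part 1.

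For part 2, let $\mu(X)$ be the least dimension of a nontrivial real representation of $\pi_1X$. We have just seen that $\mu(X_n)$ is finite exactly when $n\in\mathcal S$. Suppose that only finitely many of the manifolds $X_n$ with $n\in\mathcal S$ satisfy $\mu(X_n)>\varphi(|X_n|)$. After adding a positive constant to $\varphi$, none do.

Then $n\in\mathcal S$ if and only if the relations of $G_n*G_n$ have a solution in invertible real matrices of size $\varphi(|X_n|)$, not all equal to the identity. This is a first-order sentence over $\mathbb R$, computable from $n$. Tarski's theorem would then decide $\mathcal S$, a contradiction.

So infinitely many of the manifolds $X_n$ with $n\in\mathcal S$ satisfy $\mu(X_n)>\varphi(|X_n|)$. On each of them, every bundle of width at most $\varphi(|X_n|)$ is isomorphic to a constant one, and so has zero harmonic space. ∎

### 5.3 Why Dimension Four?

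The dimension in Theorem 5.1 cannot be lowered.

**Theorem 5.2.** *Let $X$ be an $m$-manifold with $m\in\{2,3\}$, and let $0<k<m$. Bundles solve every rank-$k$ task on $X$ if $\pi_1X$ is infinite, and none otherwise. An algorithm decides which case holds. In the first case, $r_k(X)$ is bounded by a computable function of $|X|$.*

*Proof.* If $\pi_1X$ is finite, its universal cover $\widetilde X$ is a homotopy sphere. For every bundle $E$ of width $d$, the transfer shows that $H^k(X;E)$ injects into $H^k(\widetilde X;\mathbb R^d)=0$.

If $\pi_1X$ is infinite, then $X$ has an orientable finite cover $X'$ with $b_1(X')>0$. For surfaces this is classical. For $3$-manifolds it is the virtual positive Betti number theorem, completed by Agol [2]; see [3]. When $m=3$, duality gives $b_2(X')>0$ too. The permutation bundle $E$ of the cover has $H^k(X;E)\cong H^k(X';\mathbb R)\ne0$, so Theorem 4.2 applies.

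Run coset enumeration for $\pi_1X$ in parallel with a search for a finite cover with $b_k>0$. Exactly one of the two procedures halts. In the second case, the degree of the cover bounds $r_k(X)$. Manifolds of dimension two or three are recognizable, so we can maximize this bound over the finitely many with a given number of cells. ∎

## 6 Conclusion

In order zero, the bundle width needed for classification is controlled by the number of classes. In positive order, on up-connected complexes, it is controlled by twisted cohomology. We have shown that no computable function of the size of the complex bounds it, even among solvable tasks on homology spheres. Theorem 4.3 traces this cost to the requirement that every restriction map be invertible, which gives higher-order architectures a concrete reason to allow singular maps.

Our results concern the infinite-time limit of linear diffusion, and we make no claim about finite-depth or nonlinear networks. Two questions remain within this setting. First, the exact width in Theorem 4.2 uses several channels; with one channel, that theorem only places the optimum between $r$ and $4rb$. Second, the pair $(m,k)=(4,2)$ is not covered. A connected $n$-sheeted cover of a homology $4$-sphere has Euler characteristic $2n$, and hence $b_2\ge2n-2$. On such a manifold, bundles therefore classify triangles exactly when the fundamental group has a nontrivial finite quotient. We do not know whether this is decidable.

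## References

1. A. Abrams and R. Kenyon. Fixed-energy harmonic functions. *Discrete Analysis*, 2017. arXiv:1505.05785.
2. I. Agol. The virtual Haken conjecture (with an appendix by I. Agol, D. Groves and J. Manning). *Doc. Math.* 18, 2013.
3. M. Aschenbrenner, S. Friedl and H. Wilton. *3-Manifold Groups*. EMS, 2015.
4. B. Bekka, P. de la Harpe and A. Valette. *Kazhdan's Property (T)*. Cambridge University Press, 2008.
5. C. Bodnar, F. Di Giovanni, B. P. Chamberlain, P. Liò and M. Bronstein. Neural sheaf diffusion: a topological perspective on heterophily and oversmoothing in GNNs. *NeurIPS*, 2022.
6. M. R. Bridson. Decision problems and profinite completions of groups. *J. Algebra* 326, 2011. arXiv:0810.0390.
7. M. R. Bridson and H. Wilton. The triviality problem for profinite completions. *Invent. Math.* 202, 2015. arXiv:1401.2273.
8. E. Calabi. An intrinsic characterization of harmonic one-forms. In *Global Analysis*, University of Tokyo Press, 1969.
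9. J. Dong, Y. Peng, H. Li, H. Feng and K. Xia. Demystifying oversmoothing in sheaf neural networks: an index-theoretic criterion. arXiv:2608.16180, 2026.
10. A. Dönmez, A. Mosig, E. Fritsche and K. Koch. Oversmoothing as representation degeneracy in neural sheaf diffusion. arXiv:2605.11178, 2026.
11. F. M. Guadagnuolo, A. Borgi, D. Thanou and P. Liò. A Bochner–Weitzenböck decomposition for cellular sheaf Laplacians, curvature and neural sheaf diffusion. arXiv:2610.28455, 2026.
12. J. Hansen and R. Ghrist. Toward a spectral theory of cellular sheaves. *J. Appl. Comput. Topol.* 3, 2019.
13. A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
14. J. Hume and P. Liò. On the sheafification of higher-order message passing. arXiv:2509.23020, 2025.
15. M. Kervaire. Smooth homology spheres and their fundamental groups. *Trans. Amer. Math. Soc.* 144, 1969.
16. W. B. R. Lickorish. Simplicial moves on complexes and manifolds. *Geom. Topol. Monogr.* 2, 1999.
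17. A. I. Malcev. On isomorphic matrix representations of infinite groups. *Mat. Sbornik* 8, 1940.
18. C. P. Rourke and B. J. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.
19. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
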